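# Limits on Large-Scale PCA with Sparsity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thresholding the dominant singular vector of a matrix yields a good sparse principal component whenever that vector has small $\ell_1$ norm. This paper shows that the guarantee is lost when the matrix is accessed through few matrix–vector products and its spectral gap is only inverse polynomial. Under the randomized exponential time hypothesis, a polynomial-time method needs $p^{1-o(1)}$ products to capture 1% of the dominant energy of $p\times p$ matrices on which exact thresholding captures 99%. With unlimited time, $p^{o(1)}$ products suffice for the same matrices. Without any hypothesis, $\Omega(s)$ products are necessary at sparsity $s\le p^{1/5}$.

## 1 Matrix–vector products in sparse PCA

Sparsity-constrained PCA looks for a few variables that explain a data matrix $X$ with $p$ columns. An *$s$-sparse factor* is a unit vector $w$ with at most $s$ nonzero entries, and its *energy* is $\|Xw\|^2$. Maximizing the energy is hard in general, so it is valuable to identify tractable classes of data.

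Probel and Tropp [1] describe one such class. Their joint thresholding algorithm computes the matrix $V$ of $k$ dominant right singular vectors and selects the set $S$ of its $s$ largest rows. It returns the $k$ dominant right singular vectors $W$ of $XP_S$, where $P_S$ is the coordinate projector. Let $R$ be the sum of the row norms of $V$. Their Theorem 2.3 states that

$$\|XW\|_{\rm F}\ \ge\ \|XV\|_{\rm F}-\frac{R}{2\sqrt s}\,\|X\|. \tag{1.1}$$

For large data, they recommend computing $V$ by Krylov or randomized methods, which touch $X$ only through products. Such methods find a *dense* factor with nearly maximal energy from $O(\log p)$ products, whatever the spectrum [2, 3]. But (1.1) concerns the exact singular vectors. Can it be extended to a method that uses few products, perhaps with something cleverer than thresholding? We show that it cannot.

**Remarks.** Algorithms may be randomized and adaptive. When time is unlimited, products are exact. When time is limited, the algorithm is a Turing machine that names a rational vector $u$ and a precision $b$, in unary. It receives each entry of $Xu$ to within $2^{-b}$, and it must succeed however the rounding is done. Its output is read up to normalization.

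The *randomized exponential time hypothesis* (ETH) asserts that, for some $c>0$, no bounded-error algorithm decides 3SAT with $n$ clauses in time $O(2^{cn})$. This is equivalent to the version that counts variables [4].

### 1.1 Results

It is enough to study one factor, where $R$ is the $\ell_1$ norm of the dominant singular vector. Let $\mathcal C(p,s,\varepsilon)$ consist of the symmetric $p\times p$ matrices with

$$\sigma_1(X)=1,\qquad \sigma_2(X)\le 1-p^{-4},\qquad R^2\le\varepsilon s .$$

On this class, (1.1) promises energy at least $1-\sqrt\varepsilon$. Write $\ell(p)=\exp((\log p)^{2/3})$, which is $p^{o(1)}$.

**Theorem 1.1 (Limited time)** *Assume the randomized ETH, and fix $\varepsilon\in(0,1)$. No algorithm has the following property for all large $p$, all $s\le\ell(p)$, and all $X\in\mathcal C(p,s,\varepsilon)$. It runs in time $p^{O(1)}$, uses at most $p/\ell(p)$ products, and returns an $s$-sparse factor with energy above $\varepsilon$ with probability at least $2/3$.*

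**Theorem 1.2 (Unlimited time)** *For each $\varepsilon\in(0,1)$, there is $c>0$ such that the following holds for all large $s$ and all $p\ge s^5$. Every algorithm that returns an $s$-sparse factor from at most $cs$ products has an input $X\in\mathcal C(p,s,\varepsilon)$ on which the energy is at most $\varepsilon$ with probability at least $1-\varepsilon$.*

Section 2 gives nearly matching upper bounds. For fixed $\varepsilon$, the picture is as follows.

| Time | Products sufficient for energy $1-\varepsilon$ | Products necessary for energy above $\varepsilon$ |
|---|---|---|
| Polynomial | $p$ | $p^{1-o(1)}$, even with $s=p^{o(1)}$ (randomized ETH) |
| Unlimited | $O(s\log p)$ | $\Omega(s)$, for $s\le p^{1/5}$ |

Thus one can economize on time or on products, but not on both. The proofs rest on three ideas.

1. When the dominant singular value is repeated, a random matrix can conceal a perturbation that breaks the tie in favor of any chosen vector. The perturbation stays invisible for almost $p$ products.
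2. A reduction can therefore run an algorithm on the tied matrix without knowing the favored vector. The algorithm must then find a nearly sparse vector in any subspace that contains a unit vector of small $\ell_1$ norm.
3. This subspace problem demands both superpolynomial time and many products.

## 2 What thresholding achieves

We begin with an elementary sharpening of (1.1). For fixed $R$, the loss decays like $1/s$, rather than $1/\sqrt s$.

**Proposition 2.1** *The output of joint thresholding satisfies*

$$\|XW\|_{\rm F}^2\ \ge\ \|XV\|_{\rm F}^2-\frac{R^2}{4s}\,\|X\|^2 .$$

*Proof.* Let $U$ hold the $k$ dominant left singular vectors, so $U^*X=\Sigma V^*$. The left-hand side is the sum of the $k$ largest squared singular values of $XP_S$. It is therefore at least

$$\|U^*XP_S\|_{\rm F}^2=\|\Sigma\|_{\rm F}^2-\|\Sigma V^*P_{S^c}\|_{\rm F}^2 .$$

Apply the bound $\|P_{S^c}V\|_{\rm F}\le R/(2\sqrt s)$ from [1, Cor. 2.2]. □

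Equality holds when $k=1$ and $X=vv^*$, where $v$ has $2s$ equal nonzero entries.

**Corollary 2.2** *On $\mathcal C(p,s,\varepsilon)$, energy $1-\varepsilon$ is attainable in polynomial time with $p$ products. With unlimited time, it is attainable with high probability from $O(\varepsilon^{-2}s\log p)$ products.*

*Proof.* Exact thresholding attains $1-\varepsilon/4$. For the first claim, read every column. Because the gap is at least $p^{-4}$, precision $O(\log p)$ determines the dominant singular vector to any fixed accuracy.

For the second claim, form $GX$ with a scaled Gaussian matrix $G$ that has $O(\varepsilon^{-2}s\log p)$ rows. A net on each support shows that $\|GXw\|^2=(1\pm\varepsilon/4)\|Xw\|^2$ for all $s$-sparse $w$, as in [5]. Search all supports. □

**Remarks.** Up to constants, the lower bounds also cover algorithms that only select variables. Given $S$, the power method finds half the best energy on $S$ with $O(\log s)$ further products.

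They also rule out (1.1) for each fixed $k$. Indeed, the span of $k$ factors for $X\oplus I_{k-1}$ contains a unit vector that vanishes on the new variables. Its energy is at least the total energy minus $k-1$.

## 3 Hiding a singular vector

Let $\mathrm{Wis}(n,p)$ be the law of $G^*G$, where $G$ is an $n\times p$ standard Gaussian matrix. We use two classical estimates. For $n\le p$, the singular values of $G$ lie within $\sqrt n+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$ [6]. For $n=p$, the smallest one is below $t/\sqrt p$ with probability $O(t)$ [7].

### 3.1 Products with a Wishart matrix

Condition on the random bits of an algorithm that queries a matrix $Z$. We may assume that its queries $u_1,u_2,\dots$ are orthonormal. Let $\Pi_t$ project onto the orthogonal complement of the first $t$ queries. Starting with $Z_0=Z$, define

$$\kappa_t=u_t^*Z_{t-1}u_t,\qquad b_t=\frac{Z_{t-1}u_t}{\sqrt{\kappa_t}}=\sqrt{\kappa_t}\,u_t+g_t,\qquad Z_t=Z_{t-1}-b_tb_t^* .$$

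The first $t$ answers and the pairs $(\kappa_i,g_i)_{i\le t}$ determine each other. The next lemma is the standard adaptive form of Bartlett's decomposition; see [8, 9].

**Lemma 3.1** *Let $Z\sim\mathrm{Wis}(n,p)$ and $t\le\min\{n,p\}$. Given the first $t-1$ answers, the following are independent:*

$$\kappa_t\sim\chi^2_{n-t+1},\qquad g_t\sim\mathcal N(0,\Pi_t),\qquad Z_t\sim\Pi_t\,\mathrm{Wis}(n-t,p)\,\Pi_t .$$

*Proof.* Rotate the rows of $G$ so that $Gu_1$ points along the first coordinate. The rotation is independent of $G\Pi_1$. The first row is now $b_1^*$, and the Gram matrix of the other rows is $Z_1$. Repeat with $Z_1$ in place of $Z$. □

Adding a small positive-semidefinite matrix can completely change the kernel of a singular Wishart matrix. Few products cannot detect the change.

**Lemma 3.2** *Let $Z\sim\mathrm{Wis}(n,p)$ with $n\le p$, and fix $H\succeq0$. If an algorithm uses $m\le n/2-1$ products, then the total variation distance between its outputs on $Z$ and on $Z+H$ is at most*

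$$\tfrac12\operatorname{tr}H+(p+1-n)\sqrt{m/n}.$$

*Proof.* Put $h=p+1-n$, and let $Z'\sim\mathrm{Wis}(p+1,p)$. By Lemma 3.1, the transcripts for $Z$ and $Z'$ differ only in the conditional laws of the $\kappa_t$. Let $\psi$ be the digamma function. For $a\ge n-m+1$,

$$\mathrm{KL}(\chi^2_a\,\|\,\chi^2_{a+h})=\log\frac{\Gamma((a+h)/2)}{\Gamma(a/2)}-\frac h2\psi(a/2)\le\frac{h^2}{8}\psi'(a/2)\le\frac{h^2}{4(a-2)}\le\frac{h^2}{2n}.$$

The chain rule and Pinsker's inequality put the outputs on $Z$ and $Z'$ within $\frac h2\sqrt{m/n}$. The same bound holds for $Z+H$ and $Z'+H$, because an algorithm can add $Hu$ to each answer by itself.

The density of $Z'$ is proportional to $e^{-\operatorname{tr}Z'/2}$ on the positive-definite cone. Hence the density of $Z'+H$ is at most $e^{\operatorname{tr}H/2}$ times the density of $Z'$. These two laws are within $1-e^{-\operatorname{tr}H/2}\le\frac12\operatorname{tr}H$. Add the three distances. □

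For the rest of the paper, set

$$\nu=\varepsilon/20,\qquad d=\lceil320/\nu^3\rceil .$$

The next lemma ensures that the random matrix supplies no good sparse factors of its own.

**Lemma 3.3** *There is $\delta=\delta(\nu)\in(0,1)$ such that the following holds for large $N$. Let $Z\sim\mathrm{Wis}(n,N)$ with $\lfloor(1-\nu)N\rfloor\le n\le N$, and let $18N\le a\le40N$. Except with probability $e^{-\delta N}$, every $\delta N$-sparse vector $x$ satisfies*

$$\|(I-Z/a)^dx\|^2\le9\nu\|x\|^2 .$$

*Proof.* Form $Z'\preceq Z$ from the first $\lfloor(1-\nu)N\rfloor$ Gaussian rows, and let $\Pi$ project onto its kernel. Except with exponentially small probability, $\|Z\|\le9N$ and the nonzero eigenvalues of $Z'$ are at least $\nu^2N/16$. In that case,

$$(I-Z/a)^{2d}\preceq(I+2dZ/a)^{-1}\preceq(I+2dZ'/a)^{-1}\preceq\Pi+\nu I .$$

The projector $\Pi$ is uniformly random with rank at most $\nu N+1$. So a fixed unit vector has $\|\Pi x\|^2>2\nu$ with probability at most $e^{-c(\nu)N}$. The $\frac12$-nets on all supports contain at most $(5e/\delta)^{\delta N}$ points in total. For small $\delta$, a union bound gives $\|\Pi x\|^2\le8\nu\|x\|^2$ for every $\delta N$-sparse $x$. □

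### 3.2 Analysis of construction

Figure 1 builds two matrices. The first does not depend on the vector $v$. The second has a dominant singular vector very close to $v$.

> **Input.** An $N\times N$ matrix $0\preceq M_0\preceq\frac12I$; a unit vector $v\in\ker M_0$; a dimension $p\ge N^4$.
>
> **Output.** Random symmetric $p\times p$ matrices $X_0$ and $X_v$.
>
> 1. With $q=p-N$, draw a $q\times p$ standard Gaussian matrix $B=[B_0\ \ B_1]$, where $B_1$ is square.
> 2. With $E=(Np)^{-1}I_N\oplus I_q$ and $\gamma=3p^{-4}$, form
> $$M=(M_0\oplus0)+\frac{EB^*BE}{20p},\qquad M_v=M+\gamma\big((I_N-vv^*)\oplus0\big).$$
> 3. Return $X_0=(I-M)^d$ and $X_v=(I-M_v)^d$.

Figure 1: CONCEALED TIE-BREAKING

**Proposition 3.4** *The following hold as $N\to\infty$, uniformly over the inputs in Figure 1.*

*(a) If an algorithm uses at most $p/N^3$ products, then its outputs on $X_0$ and $X_v$ are within $o(1)$ in total variation.*

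*(b) With probability $1-o(1)$, the matrix $X_v$ has $\sigma_1=1$, $\sigma_2\le1-p^{-4}$, and $R\le\|v\|_1+1$.*

*(c) With probability $1-o(1)$, every $N$-sparse unit vector $w=(x,y)\in\mathbb R^N\times\mathbb R^q$ satisfies*

$$\|X_vw\|^2\le\|(I-M_0)^dx\|^2+10\nu .$$

*Proof.* (a) Each product with $X_0$ costs $d$ products with $Z=B^*B\sim\mathrm{Wis}(q,p)$. We obtain $X_v$ by replacing $Z$ with $Z+H$, where

$$H=20p\,\gamma\,(Np)^2\big((I-vv^*)\oplus0\big),\qquad \operatorname{tr}H\le60N^3/p\le60/N .$$

Lemma 3.2 bounds the distance by $30/N+(N+1)\sqrt{2d/N^3}=o(1)$.

(b) With probability $1-o(1)$,

$$\|B\|\le3\sqrt p,\qquad\|B_1^{-1}\|\le\sqrt{Np},\qquad\|B_1^{-1}B_0v\|\le N\sqrt p .$$

For the last estimate, note that $(1,-B_1^{-1}B_0v)$ spans the kernel of the standard Gaussian matrix $[B_0v\ \ B_1]$. This kernel is a uniformly random line. The norm in question is thus distributed as $\|g\|/|g_0|$, where $(g_0,g)$ is standard normal in $\mathbb R^{1+q}$.

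Put $F=(Np)^{-1}B_1^{-1}B_0$. The estimates give $\|F\|\le3/\sqrt N\le1$ and $\|Fv\|_1\le1$, as well as $0\preceq M_v\preceq I$. For $w=(x,y)$,

$$w^*M_vw=x^*M_0x+\gamma\|(I-vv^*)x\|^2+\frac{\|B_1(Fx+y)\|^2}{20p}.$$

Hence $(v,-Fv)$ is a null vector of $M_v$. Its $\ell_2$ norm is at least $1$, and its $\ell_1$ norm is at most $\|v\|_1+1$. On the hyperplane $x\perp v$, the inequality $(20Np^2)^{-1}\ge\gamma$ yields

$$w^*M_vw\ge\gamma\big(\|x\|^2+\|Fx+y\|^2\big)\ge\frac\gamma3\|w\|^2 .$$

The second smallest eigenvalue of $M_v$ is therefore at least $p^{-4}$, which proves (b).

(c) On the same event, $M_v$ is within $o(1)$ of $M_0\oplus B_1^*B_1/(20p)$ in operator norm. Since $d$ is fixed,

$$\|X_vw\|^2\le\|(I-M_0)^dx\|^2+\|(I-B_1^*B_1/(20p))^dy\|^2+o(1).$$

Apply Lemma 3.3 in dimension $q$, noting that $N\le\delta q$. □

## 4 When time is limited

We need subspaces in which it is hard to tell a vector of small $\ell_1$ norm from the absence of anything resembling a sparse vector. The starting point is a theorem of Harrow and Montanaro [10], which builds on Aaronson et al. [11]. It is the matrix form of their two-prover protocol for 3SAT.

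**Fact 4.1** *Fix $\eta>0$. From a 3SAT formula with $n$ clauses, one can compute in time $2^{\sqrt n\,\mathrm{polylog}\,n}$ a matrix $0\preceq\Omega\preceq I$ on $\mathbb C^D\otimes\mathbb C^D$ with the following property. The maximum of $(x\otimes y)^*\Omega(x\otimes y)$ over unit vectors is at least $1-\eta$ if the formula is satisfiable, and at most $\eta$ otherwise.*

Barak et al. [12] convert this problem into a question about fourth moments by evaluating tensors on product vectors. We use the same device on a chain of copies. A product tensor then behaves like a long product of Gaussians, which has small $L_1$ norm. A tensor that is far from a product across every cut has a bounded fourth moment.

**Lemma 4.2** *Fix $\alpha>0$. A randomized reduction running in time $2^{\sqrt n\,\mathrm{polylog}\,n}$ maps a 3SAT formula with $n$ clauses to a rational subspace $L\subset\mathbb R^N$, where $N\ge n$. With probability $1-o(1)$:*

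*(a) If the formula is satisfiable, then $L$ contains a unit vector $v$ with $\|v\|_1^2\le\alpha N$.*

*(b) If it is not, then $\|\Pi_Lx\|^2\le3\sqrt{s/N}\,\|x\|^2$ for every $s$ and every $s$-sparse $x$.*

*Proof.* Let $t$ be a constant to be chosen. Apply Fact 4.1 with $\eta=2^{-t-2}$, and pad with zeros so that $D\ge n$. Let $T$ be the span of the eigenvectors of $\Omega$ with eigenvalue at least $\frac12$. Then

$$\Pi_T\preceq2\Omega,\qquad I-\Pi_T\preceq2(I-\Omega).$$

The space $T^{\otimes t}$ lies in a product of $2t$ copies of $\mathbb C^D$. Arrange these into groups $0,1,\dots,t$, so that the $j$th copy of $T$ has one factor in group $j-1$ and the other in group $j$. Let $a=g_0\otimes\cdots\otimes g_t$, where the $g_j$ are independent standard complex Gaussian vectors on the groups. Observe that $\mathbb E\,aa^*=I$.

*Satisfiable formulas.* Choose unit vectors with $\|(I-\Pi_T)(x\otimes y)\|^2\le2\eta$. The tensor $Y_0=(x\otimes y)^{\otimes t}$ is a product across the groups. So $\langle a,Y_0\rangle$ is a product of $t+1$ independent standard complex Gaussians. The projection $Y$ of $Y_0$ onto $T^{\otimes t}$ satisfies $\|Y-Y_0\|^2\le2t\eta\le\frac14$. Therefore

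$$\mathbb E|\langle a,Y\rangle|\le\mu_t:=(\sqrt\pi/2)^{t+1}+\sqrt{2t\eta}. \tag{4.1}$$

Since $\mu_t\to0$, we may fix $t$ so that $8\mu_t^2\le\alpha$.

*Unsatisfiable formulas.* Let $Y\in T^{\otimes t}$ be any unit tensor. For a set $A$ of groups, flatten $Y$ into a matrix $Y_A$ across the cut between $A$ and its complement. If $A$ is nonempty and proper, some copy of $T$ straddles the cut. For unit vectors $f,f'$ on the two sides,

$$|\langle Y,f\otimes f'\rangle|^2\le\|(\Pi_T\otimes I)(f\otimes f')\|^2=\operatorname{tr}\big(\Pi_T(\rho\otimes\rho')\big)\le2\eta .$$

Here $\Pi_T$ acts on the straddling copy, and $\rho,\rho'$ are the partial traces of $ff^*$ and $f'f'^*$ onto its two factors. The last step holds because $\rho\otimes\rho'$ is a mixture of projectors onto product vectors.

It follows that $\|Y_A\|^2\le2\eta$, so $\|Y_AY_A^*\|_{\rm F}^2\le2\eta$. For a standard complex Gaussian vector, $\mathbb E(gg^*)^{\otimes2}$ is the identity plus the swap. Expanding over the groups gives

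$$\mathbb E|\langle a,Y\rangle|^4=\sum\nolimits_{A}\|Y_AY_A^*\|_{\rm F}^2\le2+2^{t+1}\cdot2\eta=3. \tag{4.2}$$

*Sampling.* Draw $J=D^{10t}$ independent copies $a_i$ of $a$, and put $N=2J$. Define

$$z(Y)=(\langle a_i,Y\rangle)_{i\le J},\qquad L=\{z(Y):Y\in T^{\otimes t}\}\subset\mathbb C^J=\mathbb R^N .$$

We have $\mathbb E\|a\|^8\le24^{t+1}D^{8t}=o(J)$. By Chebyshev's inequality, the sample means of $aa^*$ and $(aa^*)^{\otimes2}$ are within $o(1)$ of their expectations in Frobenius norm, with probability $1-o(1)$. In particular, $\|z(Y)\|^2\ge0.9J\|Y\|^2$ for all $Y$.

For the tensor in (4.1), Chebyshev's inequality also gives $\sum_i|z_i|\le2\mu_tJ$ with probability $1-o(1)$. The real $\ell_1$ norm is at most $\sqrt2$ times this sum, while $\|z\|^2\ge J/2$. Hence $\|z\|_1^2/\|z\|^2\le8\mu_t^2N$, which proves (a).

In case (b), the bound (4.2) gives $\sum_i|z_i|^4\le3.1J$ for every unit $Y\in T^{\otimes t}$. By Cauchy–Schwarz, any $s$ coordinates carry at most $\sqrt{3.1sJ}\le3\sqrt{s/N}\,\|z\|^2$ of the squared norm. This proves (b).

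All the estimates have constant slack. They survive if we diagonalize $\Omega$ approximately and round the $a_i$ and the basis of $T$ to polynomially many bits. □

**Proof of Theorem 1.1.** Suppose that such an algorithm exists. We halt it whenever it exceeds its budget of time or products. Given a formula with $n$ clauses, apply Lemma 4.2 with $\alpha=\nu^3$, and set

$$M_0=\tfrac12(I-\Pi_L),\qquad s=\lfloor\nu^2N\rfloor,\qquad p=2^{\lceil n^{4/5}\rceil}.$$

Since $\log\ell(p)$ has order $n^{8/15}$, we have $\ell(p)\ge N^4$ for large $n$. Thus $s\le\ell(p)$, $p\ge N^4$, and $p/\ell(p)\le p/N^3$.

Run the algorithm on the matrix $X_0$ of Figure 1, which we can build without knowing any $v$. Accept if it returns an $s$-sparse factor $w=(x,y)$ with $\|\Pi_Lx\|^2>3\nu$. By Lemma 4.2(b), we accept an unsatisfiable formula with probability $o(1)$.

Now suppose that the formula is satisfiable, and take $v$ from Lemma 4.2(a). For large $N$, we have $(\|v\|_1+1)^2\le2\nu^3N\le\varepsilon s$. Proposition 3.4(b) therefore places $X_v$ in $\mathcal C(p,s,\varepsilon)$ with probability $1-o(1)$.

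If the algorithm were run on $X_v$, its guarantee and Proposition 3.4(c) would give

$$20\nu<\|X_vw\|^2\le\|\Pi_Lx\|^2+4^{-d}+10\nu$$

with probability at least $2/3-o(1)$. Such an output passes our test, because $4^{-d}\le\nu$. The test depends only on $L$ and the output. By Proposition 3.4(a), the run on $X_0$ also passes with probability at least $2/3-o(1)$.

It remains to implement the products. Answer each request by rounding the entries of $X_0u$ to adjacent points of $2^{-b}\mathbb Z$, at random and without bias. This is a randomized function of the exact product, so Proposition 3.4 still applies. An error $\Delta$ in an entry changes the law of its rounding by at most $2^b\Delta$ in total variation. Both $b$ and the bit length of $u$ are polynomial in $p$. Sampling $B$ to polynomially many bits thus reproduces the entire run up to total variation $o(1)$.

We have decided 3SAT with bounded error in time $p^{O(1)}=2^{O(n^{4/5})}$, contrary to the randomized ETH. □

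## 5 When time is unlimited

We now replace the hard subspace with a random kernel that passes close to a sparse vector. Fix an integer $K\ge1$ and a number $\theta\ge1$. Let $N=Kr$ and $n=\lfloor(1-\nu)N\rfloor$.

Split the $N$ coordinates into $r$ blocks of length $K$. Draw $v$ by placing one entry $\pm r^{-1/2}$ in each block, with independent uniform positions and signs. In the *planted model* $\mathbb P$, we have $Z=G^*G$, where $G$ has $n$ independent rows from $\mathcal N(0,(I+\theta vv^*)^{-1})$. In the *null model* $\mathbb P_0$, the matrix $Z\sim\mathrm{Wis}(n,N)$ is independent of $v$.

**Lemma 5.1** *For each $\zeta>0$, there is $c=c(\nu,K,\theta,\zeta)>0$ with the following property. Consider an algorithm that makes $m\le cN$ products with $Z$. Every event $\mathcal E$ determined by its random bits and answers satisfies*

$$\mathbb P(\mathcal E)\le e^{\zeta N}\,\mathbb P_0(\mathcal E)+o(1).$$

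*Proof.* Condition on the random bits, and use the notation of Section 3.1. Set

$$\beta=\frac{\theta}{1+\theta},\qquad\xi=\frac{\nu^2}{512K},\qquad\rho_t=\sum\nolimits_{i\le t}\langle u_i,v\rangle^2 .$$

Choose $0<\rho\le\min\{\zeta/2,\xi^2/200\}$ so small that $\frac12(e^{2\lambda+2\lambda^2}-1)\le(1+\xi)\lambda$ for $0\le\lambda\le K\rho$. The letter $C$ denotes constants that depend only on $\theta$ and $\xi$. We choose $c$ last.

*1) The likelihood ratio.* Given $v$, the likelihood ratio of $Z$ is $(1+\theta)^{n/2}e^{-\theta v^*Zv/2}$. Under $\mathbb P_0$, Lemma 3.1 shows that $v^*Z_tv$ has the conditional law $(1-\rho_t)\chi^2_{n-t}$. Integrating it out, we find that the first $t$ answers have likelihood ratio

$$\Lambda_t=(1+\theta)^{t/2}(1-\beta\rho_t)^{-(n-t)/2}\exp\Big(-\frac\theta2\sum\nolimits_{i\le t}\langle b_i,v\rangle^2\Big).$$

When $\rho_t\le\rho$, the inequality $-\log(1-x)\le x+x^2$ on $[0,\frac12]$ gives

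$$\Lambda_t\le C^m\exp\Big(\frac n2(\beta\rho_t+\rho^2)-\frac\theta2\sum\nolimits_{i\le t}\langle b_i,v\rangle^2\Big)\le C^me^{\rho N}. \tag{5.1}$$

It therefore suffices to prove that $\mathbb P(\rho_m>\rho)=o(1)$. We show that each event $\mathcal A_t=\{\rho_t\le\rho<\rho_{t+1}\}$ is exponentially unlikely. This event is determined by $v$ and the first $t$ answers.

Consider first the part of $\mathcal A_t$ where $|\kappa_i-n|>\xi n$ for some $i\le t$. For $m\le\xi n/2$, the chi-square tail bound and (5.1) limit its probability to $C^me^{\rho N}\cdot2m\,e^{-\xi^2n/32}$. This is exponentially small when $c$ is small. Call the remaining part $\mathcal A_t'$.

*2) Comparison with Gaussian shifts.* Put $f_i=\sqrt{\kappa_i}\langle u_i,v\rangle$ and $x_i=\langle g_i,v\rangle$, so that $\langle b_i,v\rangle=f_i+x_i$. Round $-\beta f_i$ toward zero to obtain an integer $a_i$. On $\mathcal A_t'$,

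$$\sum f_i^2\ge(1-\xi)n\rho_t,\qquad\|a\|^2\le\tau:=(1+\xi)n\rho\le\rho N .$$

Complete the square twice to obtain

$$-\frac\theta2(f_i+x_i)^2\le a_i(f_i+x_i)+\frac{a_i^2}{2\theta}=a_ix_i-\frac{a_i^2}2+\frac{(a_i+\beta f_i)^2}{2\beta}-\frac{\beta f_i^2}2 .$$

The third term on the right is at most $1$. Substitution into (5.1) yields

$$\Lambda_t\le C^me^{\xi\rho N}\exp\sum\nolimits_{i\le t}\Big(a_i\langle g_i,v\rangle-\frac{a_i^2}2\|\Pi_iv\|^2\Big).$$

For a *fixed* vector $a$, the last exponential is the density with respect to $\mathbb P_0$ of a law $\mathbb Q_a$. Under this law, $v$ and the $\kappa_i$ are as in the null model, while $g_i=\Pi_i(a_iv+z_i)$ for independent standard normal vectors $z_i$. Consequently,

$$\mathbb P(\mathcal A_t')\le C^me^{\xi\rho N}\sum_{a\in\mathbb Z^t,\ \|a\|^2\le\tau}\mathbb Q_a(\rho_{t+1}>\rho). \tag{5.2}$$

The sum has at most $e^{\xi\tau}\big(\sum_{j\in\mathbb Z}e^{-\xi j^2}\big)^t\le C^me^{\xi\rho N}$ terms.

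*3) The posterior under a shift.* Work under $\mathbb Q_a$, and condition on all the $\kappa_i$ and all the vectors $a_iv+z_i$. The queries $u_1,\dots,u_{t+1}$ are now fixed, and the blocks of $v$ remain independent. With $y=r^{-1/2}\sum_ia_i(a_iv+z_i)$, the conditional mean $\hat v$ has entries

$$\hat v_j=\frac{\sinh y_j}{\sqrt r\,\sum_{l}\cosh y_l},$$

where $l$ ranges over the block containing $j$.

Given $v$, the entry $y_j$ is normal with variance $\lambda=\|a\|^2/r\le K\rho$ and with mean at most $\lambda$ in magnitude. Thus $\mathbb E\sinh^2y_j\le\frac12(e^{2\lambda+2\lambda^2}-1)\le(1+\xi)\lambda$. Since $\sum_l\cosh y_l\ge K$,

$$\mathbb E\|\hat v\|^2\le(1+\xi)\lambda/K\le(1+\xi)^2(1-\nu)\rho\le(1-3\nu/4)\rho .$$

The quantity $r\|\hat v\|^2$ is a sum of $r$ independent variables in $[0,1]$. By Bernstein's inequality, $\|\hat v\|^2\le(1-\nu/2)\rho$ except with probability $e^{-\nu^2\rho r/40}$.

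When this bound holds, the event $\rho_{t+1}>\rho$ forces the projection of $v-\hat v$ onto the queries to have norm at least $\nu\sqrt\rho/4$. For each unit vector $u$, Hoeffding's inequality bounds the conditional probability that $\langle u,v-\hat v\rangle\ge x$ by $e^{-rx^2/2}$. Take a $\frac12$-net of at most $5^m$ unit vectors in the span of the queries. We obtain

$$\mathbb Q_a(\rho_{t+1}>\rho)\le2\cdot5^me^{-\nu^2\rho r/128}=2\cdot5^me^{-4\xi\rho N}.$$

By (5.2), $\mathbb P(\mathcal A_t')\le C^me^{-2\xi\rho N}$. Choose $c$ small, and sum over $t<m$. □

**Proof of Theorem 1.2.** Take $\delta$ from Lemma 3.3, and set $K=\lceil32/(\delta\varepsilon)\rceil$ and $\theta=256K/\nu^2$. Let $N$ be the least multiple of $K$ with $\delta N\ge s$. For large $s$, we have $N\le2s/\delta$ and $p\ge N^4$. Draw $Z=G^*G$ from the planted model, and put $M_0=Z/(18N)$.

The restriction of $G$ to $v^\perp$ is standard Gaussian. So, with probability $1-o(1)$,

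$$\|G\|\le3\sqrt N,\qquad\sigma_n(G)\ge\nu\sqrt N/4,\qquad\|Gv\|\le2\sqrt{N/\theta}.$$

On this event, $M_0\preceq\frac12I$, and the distance from $v$ to $\ker G$ is at most $8/(\nu\sqrt\theta)=1/(2\sqrt K)$. The projection of $v$ onto the kernel thus has $\ell_2$ norm at least $\frac12$ and $\ell_1$ norm at most $\frac32\sqrt r$. Normalize it to obtain $\tilde v$. Then

$$(\|\tilde v\|_1+1)^2\le16r\le\varepsilon s .$$

By Proposition 3.4(b), $X_{\tilde v}\in\mathcal C(p,s,\varepsilon)$ with probability $1-o(1)$.

Run the algorithm on $X_0$ to obtain $w=(x,y)$, and then compute $(I-M_0)^dx$. This procedure makes at most $d(cs+1)$ products with $Z$. Let $\mathcal E$ be the event $\|(I-M_0)^dx\|^2>9\nu$. Lemma 3.3 gives $\mathbb P_0(\mathcal E)\le e^{-\delta N}$. For small $c$, Lemma 5.1 with $\zeta=\delta/2$ gives $\mathbb P(\mathcal E)=o(1)$.

Now apply Proposition 3.4(a), conditionally on $Z$ and $v$. The event $\mathcal E$ still has probability $o(1)$ when the algorithm runs on $X_{\tilde v}$. By part (c), its output then has energy at most $19\nu<\varepsilon$ with probability $1-o(1)$. Averaging produces a fixed matrix with the stated properties. □

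## 6 Previous algorithms and theory

The closest work falls into four groups.

**1) Lower bounds for dense factors.** Simchowitz et al. [13], Braverman et al. [8], and Bakshi and Narayanan [14] bound the number of products needed for eigenvector problems. See [15] for recent results on low-rank approximation. For one factor at fixed accuracy, such bounds cannot exceed $O(\log p)$, because of [3]. Our bounds hold at every fixed accuracy.

We borrow several tools from this literature. Lemma 3.1 is in essence from [8]. Swartworth and Woodruff [9] compare Wishart matrices with different degrees of freedom, as we do in Lemma 3.2. Truncating a likelihood ratio according to the overlap with a planted vector is an idea from [13].

**2) Hardness with full access.** Sparse PCA is hard to approximate in the worst case [16] and, assuming planted clique, hard on average [17]. Those results do not apply to $\mathcal C(p,s,\varepsilon)$, which is easy once the matrix has been read. Planting a vector near a kernel by means of a negative spike appears in [18].

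Bhattiprolu [19] proves that the least $\ell_1/\ell_2$ ratio in a subspace is hard to approximate, under a weaker hypothesis than ETH. That statement does not keep the subspace a constant distance from all sparse unit vectors, which is the role of Lemma 4.2(b).

**3) Fast algorithms.** Kumar et al. [20] analyze a restarted truncated power method when the leading eigenvector is sparse. Their guarantees depend on a spectral gap. Iakovidis and Pensia [21] avoid this assumption by reading entries or samples and returning a relaxed witness.

**4) Information versus time.** Learning problems in which efficient algorithms need extra data go back to Decatur et al. [22]. We know of no earlier result for matrix–vector products that separates $p^{o(1)}$ from $p^{1-o(1)}$ in this way.

**Summary.** Decay of the exact singular vectors guarantees that thresholding succeeds, at a better rate than (1.1) states. It does not make a good sparse factor accessible through few products. Our examples rely on a small spectral gap, as they must: with a constant gap, Krylov methods recover the singular vector quickly. Two questions remain open. We have not determined the exact dependence on the gap, and we do not know whether Theorem 1.1 holds for every budget of $o(p)$ products.
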